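# Bayesian Dynamic Pricing Within a Constant Factor of Optimal: Learning and Earning Under an Arbitrary Prior Distribution

Claude

*Autonomous unpublished manuscript*

A seller quotes prices to successive customers and observes their purchase decisions. Demand belongs to a smooth parametric family, and the seller's prior over that family is arbitrary. The Bayes-optimal policy solves a dynamic program on a space of probability measures, and the growth rate of its regret varies with the prior. We show that a simple rule matches that regret up to a constant factor: charge the myopic price, except for a price test made with probability proportional to the current expected value of perfect information. The factor does not depend on the prior, the horizon, or the discount rate, and there is no additive or logarithmic term. For linear, logit, and probit demand, the same guarantee holds for Thompson sampling and, when demand at an incumbent price is known, for a constrained myopic policy whose constraint is computed from the posterior. It follows that in these families any pricing policy is matched, up to a constant and at every demand model simultaneously, by Thompson sampling from a suitable prior.

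*Key words:* revenue management; pricing; Bayesian learning; Thompson sampling; exact simulation

## 1. Introduction

A Bayesian seller who does not know the demand curve faces a well-defined optimization problem, but no general solution is available, even when only two curves are possible. This paper solves the problem up to a constant factor in regret, for every prior on a regular parametric family.

### 1.1. Overview of the Problem and Approach

Our starting point is Harrison, Keskin, and Zeevi (2012), hereafter HKZ. Their seller knows demand at an incumbent price and has a prior on two demand models. They show that the myopic Bayesian policy (MBP) can stall at the incumbent price, where it learns nothing. They also show that keeping prices away from the incumbent gives bounded regret, provided that the incumbent is optimal under neither model.

HKZ close by asking about arbitrary priors. The best achievable loss rate was unknown to them, and they conjecture that it is attained by a flexibly constrained MBP (FMBP), which avoids a shrinking interval around the incumbent price. We take up the broader question behind that conjecture: can a light modification of myopic pricing do as well as the optimal policy, whatever the seller believes?

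The usual method is to prove a lower bound on regret and then match it. That is hard when the rate depends on fine features of the prior. We never compute a rate. Instead we show that the data collected by a simple policy suffice to simulate any competitor, at a cost proportional to the competitor's regret.

### 1.2. Focus on the Bayes-Optimal Benchmark

We compare a policy with the best policy for the same prior and horizon. This is more demanding than attaining a worst-case rate. A policy with regret of order $\sqrt T$ may be minimax optimal and yet serve poorly a seller whose prior permits bounded regret. The comparison is also in regret rather than revenue, since over long horizons every consistent policy earns nearly all of the available revenue.

### 1.3. Related Literature

Rothschild (1974), McLennan (1984), Easley and Kiefer (1988), and Aghion et al. (1991) study whether an optimal seller with discounting eventually learns the truth. Kaji et al. (2026) recently showed that in Gaussian linear regression such a seller almost surely does not, under regularity conditions. These papers describe the long-run behavior of optimal policies, whereas we approximate their performance.

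In operations research, Broder and Rusmevichientong (2012), den Boer and Zwart (2014), and Keskin and Zeevi (2014) combine myopic pricing with experimentation prescribed in advance. This literature establishes worst-case regret of order $\sqrt T$ in general, and of order $\log T$ under separation conditions. Our sufficient conditions resemble those of Keskin and Zeevi, who require enough information and limited deviation from the myopic price. The difference is that we measure both against a posterior quantity instead of a function of time. Russo and Van Roy (2016) bound the regret of Thompson (1933) sampling in terms of the prior, but not by a multiple of the optimal regret for that prior.

The closest guarantees that we know in the literature concern bandits with independent arms. Guha and Munagala (2014) conjectured, and Sellke and Valiant (2026) proved, that Thompson sampling selects a suboptimal arm at most twice as often in expectation as any other policy. Our problem has a continuum of dependent arms, and errors are weighted by lost revenue. Thompson sampling can then fail badly (Proposition 2).

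Our proof borrows several ideas. Comparing experiments by simulation goes back to Blackwell (1953). Turning coins of unknown bias into other coins is the Bernoulli factory problem (Keane and O'Brien 1994, Nacu and Peres 2005), whose link with bounded unbiased estimation is developed by Łatuszyński et al. (2011). We use a factory of Huber (2016) and the sampling race of Dughmi et al. (2017). Accepting a path segment by means of a coin whose bias cannot be evaluated is a device from the exact simulation of diffusions (Beskos and Roberts 2005).

### 1.4. Overview of the Analysis and Main Results

Section 2 formulates the problem, and §3 gives two examples that restrict the form of a solution. Section 4 contains the main theorem: every *balanced* policy has regret within a constant factor of optimal. Section 5 exhibits such a policy for every regular family, including families with several products. Section 6 treats FMBP and Thompson sampling, and §7 derives a guarantee that holds model by model. Section 8 summarizes the results and their limits. Proofs are in the appendices.

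## 2. Problem Formulation and Preliminaries

### 2.1. Basic Model Elements

In period $t=1,2,\dots$ the seller chooses a price, or a vector of prices, $p_t$ from a compact convex set $\mathcal P$. The seller then observes an outcome $X_t$ in a finite set $\mathcal Y$ with at least two elements. Given the past, $X_t$ has distribution $\rho_\theta(\cdot\mid p_t)$, where the unknown parameter $\theta$ lies in a compact set $\Theta\subset\mathbb R^d$.

Revenue is a known function of the price and the outcome, smooth in the price. Let $r_\theta(p)$ be its expectation, and define the *loss*
$$\ell_\theta(p)=\max_{p'\in\mathcal P}r_\theta(p')-r_\theta(p).$$
For a single product we take $\mathcal P=[l,u]$ and $\mathcal Y=\{0,1\}$, write $\rho_\theta(p)$ for the probability of a sale, and have $r_\theta(p)=p\rho_\theta(p)$.

A function on a compact set is *smooth* if it is $C^\infty$ on a neighborhood of that set. An *embedding* of $\Theta$ is a smooth map that is injective on $\Theta$ and has an injective derivative at each point of $\Theta$. We assume throughout that the demand family is *regular*, meaning the following.

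**(A1)** For each $y$, the function $\rho_\theta(y\mid p)$ is smooth and positive on $\Theta\times\mathcal P$.

**(A2)** Each $r_\theta$ has a unique maximizer $p^*_\theta$. It is interior, and the Hessian there is negative definite.

**(A3)** There are *test prices* $\tilde p_1,\dots,\tilde p_J$ such that $\theta\mapsto(\rho_\theta(y\mid\tilde p_j))_{j,y}$ is an embedding.

Compactness, Taylor's theorem, and (A2) give constants $c_0,c_1>0$ such that
$$c_0|p-p^*_\theta|^2\le\ell_\theta(p)\le c_1|p-p^*_\theta|^2\qquad\text{on }\Theta\times\mathcal P.\tag{1}$$

Linear, logit, and probit demand are regular on any compact parameter set on which demand slopes downward, optimal prices are interior, and sale probabilities lie in $(0,1)$. So is multinomial logit demand with unknown intercepts and price coefficients. Uninformative prices are allowed, and they may be optimal.

### 2.2. Pricing Policies and Posterior Beliefs

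A *policy* chooses each price from the observed history, possibly at random. A *belief* is a Borel probability measure on $\Theta$. Starting from a prior $\mu_0=\mu$, beliefs are updated by
$$\mu_t(d\theta)\propto\rho_\theta(X_t\mid p_t)\,\mu_{t-1}(d\theta).$$
A *Bayesian policy* $\pi$ draws $p_t$ from a distribution that depends, measurably, only on $\mu_{t-1}$. It uses neither the date nor the horizon. We write $\pi[\mu]$ for this policy started from the prior $\mu$.

### 2.3. Performance Metrics

Let $\mathbb E_\theta$ denote expectation when the parameter is $\theta$, and let $\mathbb E=\int\mathbb E_\theta\,\mu(d\theta)$. The regret of a policy $\sigma$ and the Bayes-optimal regret are
$$\Delta^\sigma_\theta(T)=\mathbb E_\theta\sum_{t=1}^T\ell_\theta(p_t),\qquad \Delta^*(\mu,T)=\inf_\sigma\int\Delta^\sigma_\theta(T)\,\mu(d\theta).$$
The infimum is over all policies, including those designed for the given $\mu$ and $T$. For a Bayesian policy, put $\Delta^\pi(\mu,T)=\int\Delta_\theta^{\pi[\mu]}(T)\,\mu(d\theta)$.

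### 2.4. The Myopic Price and the Value of Perfect Information

Define
$$v(\mu)=\min_{p\in\mathcal P}\int\ell_\theta(p)\,\mu(d\theta),$$
and let the *myopic price* $\varphi(\mu)$ be a measurably chosen minimizer. The MBP charges $\varphi(\mu_{t-1})$ in period $t$. The number $v(\mu)$ is the expected value of perfect information for a single customer. We abbreviate $v_t=v(\mu_t)$.

### 2.5. The Main Question

Call a Bayesian policy $\pi$ *uniformly competitive* if there is a finite constant $C$ such that
$$\Delta^\pi(\mu,T)\le C\,\Delta^*(\mu,T)\qquad\text{for every prior }\mu\text{ and every }T\ge1.\tag{2}$$
The results of HKZ show that the MBP need not be uniformly competitive. We ask whether some equally simple policy always is.

## 3. Two Motivating Examples

In both examples $\mathcal P=[1/2,3/2]$ and $x=p-1$. The incumbent price $p=1$ sells with probability $1/2$ under every model.

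The first example shows how often the seller must experiment. Consider the linear family
$$\rho_\theta(p)=\tfrac12-\tfrac x2+\theta x,\qquad|\theta|\le0.2.\tag{3}$$

**Proposition 1 (The Rate of Testing).** *Let $f:[0,\infty)\to[0,1]$ be nondecreasing. In the family (3), consider the policy that charges $3/2$ with probability $f(v(\mu))$ and $\varphi(\mu)$ otherwise. If this policy is uniformly competitive, then $f(v)/v$ stays between two positive constants as $v\downarrow0$.*

The second example shows that it also matters where the seller experiments. Consider the quadratic family
$$\rho_\theta(p)=\tfrac12-\tfrac x2+\theta_1x-\theta_2x^2,\qquad\theta\in[0,0.1]\times[0,0.2].\tag{4}$$
*Thompson sampling* (TS) draws $\theta'$ from the current belief and charges $p^*_{\theta'}$.

**Proposition 2 (Failure of Local Experiments).** *In the family (4) there are constants $c,C>0$ and, for each large $T$, a binary prior $\mu$ such that $\Delta^{\rm TS}(\mu,T)\ge c\sqrt T$ and $\Delta^*(\mu,T)\le C\log T$.*

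The two models in this prior are hard to distinguish at their optimal prices and easy to distinguish elsewhere. Together, the examples suggest collecting information about the whole parameter vector at a rate proportional to $v$.

## 4. Balanced Policies and Their Performance

A *gauge* is a family $\{\Phi_\lambda:\lambda\in\Lambda\}$ of embeddings of $\Theta$ into some $\mathbb R^D$, where $\Lambda$ is a compact subset of a Euclidean space and $\Phi_\lambda(\theta)$ is jointly smooth on $\Theta\times\Lambda$.

A Bayesian policy is *balanced* if there are a gauge and a constant $K$ such that the following hold at every belief $\mu$.

**(B1) Earning.** The policy's price $p$ satisfies $\mathbb E\int\ell_\theta(p)\,\mu(d\theta)\le Kv(\mu)$.

**(B2) Learning.** The price can be drawn jointly with a *weight* $w\in[0,1]$, a *label* $\lambda\in\Lambda$, and a function $z:\mathcal Y\to\mathbb R^D$, from a law that depends measurably on $\mu$ alone. With $X$ the resulting outcome, the *signal* $Z=z(X)$ satisfies, for all $\theta\in\Theta$,
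$$\mathbb E\,w\ge v(\mu)/K,\qquad\mathbb E_\theta[Z\mid w,\lambda]=w\,\Phi_\lambda(\theta),\qquad\mathbb E_\theta\big[|Z|^2\mid w,\lambda\big]\le Kw.$$

Thus $Z/w$ is an unbiased reading of the parameter, in the coordinates $\Phi_\lambda$, with precision at least $w/K$. A balanced policy loses at most a multiple of $v$ per period and gains precision at least a multiple of $v$. The signals serve only the analysis, and the seller need not compute them.

**Theorem 1 (Optimality Up to a Constant).** *Every balanced policy $\pi$ is uniformly competitive. More precisely, there is a constant $C$, depending only on the demand family, the gauge, and $K$, such that for all $\mu$ and $T$,*
$$\Delta^*(\mu,T)\le\Delta^\pi(\mu,T)\le K\,\mathbb E\sum_{t=0}^{T-1}v_t\le C\,\Delta^*(\mu,T),\tag{5}$$
*where the expectation is under $\pi[\mu]$.*

**Remark.** If $\beta_t\downarrow0$, the expected discounted loss of a policy $\sigma$ at $\theta$ equals $\sum_T(\beta_T-\beta_{T+1})\Delta^\sigma_\theta(T)$. Hence the same policy is within the same factor of optimal under every such discount sequence.

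Here is the idea of the proof. We run a competitor in the background and feed it the outcomes observed by $\pi$, mixed with coin tosses. These data have the wrong law, because the two policies charge different prices. The correcting likelihood ratio is a known function of $\theta$. By (1), its quadratic variation is controlled by the competitor's loss.

When this function has moved a fixed distance from one, we use the signals to accept or reject the simulated segment with exactly the right probability. Each such test has bounded expected cost, which the competitor's loss has already paid for. Exactness keeps errors from accumulating, and this is why no factor depending on $T$ appears.

## 5. A Randomized Variant of the MBP (RMBP)

Fix $\kappa>0$. At belief $\mu$, the policy RMBP$(\kappa)$ charges a uniformly chosen test price with probability $\min\{1,\kappa v(\mu)\}$. Otherwise it charges $\varphi(\mu)$.

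**Theorem 2 (Performance of Randomized MBP).** *For every regular family and every $\kappa>0$, RMBP$(\kappa)$ is balanced and hence uniformly competitive. Moreover, $\Delta^*(\mu,T)$ lies between two positive multiples, independent of $\mu$ and $T$, of the expected number of tests that it makes in $T$ periods.*

The second assertion identifies the best achievable loss rate for an arbitrary prior, and it can be evaluated by simulating one policy. The first implies that any bound on Bayesian regret proved for any policy holds for RMBP too, up to a constant. This includes bounded, logarithmic, and square-root regret, and the seller need not know which case applies. For a prior with finitely many atoms, the constant is independent of their number, masses, and spacing.

## 6. FMBP and Thompson Sampling

Now consider one product, with
$$\rho_\theta(p)=F(a-bp),\qquad\theta=(a,b),\tag{6}$$
where $F$ is $C^\infty$ and $F'>0$ on $\mathbb R$. This covers linear, logit, and probit demand. If demand at an incumbent price $\hat p\in(l,u)$ is known, the family reduces to
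$$\rho_\theta(p)=F\big(\hat a-\theta(p-\hat p)\big),\qquad\hat a\text{ known}.\tag{7}$$

For the family (7), *adaptive FMBP* maximizes posterior expected revenue subject to
$$|p-\hat p|\ge\kappa\sqrt{v(\mu)}.$$
Here $\kappa>0$ is small enough that the right-hand side never exceeds $\min\{\hat p-l,\,u-\hat p\}$.

**Theorem 3 (Performance of FMBP and Thompson Sampling).** *Adaptive FMBP is balanced in every regular family of the form (7). Thompson sampling is balanced in every regular family of the form (6). Both are therefore uniformly competitive.*

The first statement gives the conclusion conjectured by HKZ, uniformly in the prior and horizon, once the constraint parameters are computed from the posterior. HKZ define FMBP with a sequence of parameters fixed in advance, and we make no claim about that version. The theorem covers the case they left open, in which the incumbent price may itself be optimal.

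## 7. A Guarantee at Every Demand Model

Because (2) holds for all priors with one constant, it has a consequence that involves no averaging over models. Call a Bayesian policy *continuous* if its price distribution depends continuously on the belief, in the weak topologies.

**Theorem 4 (Matching an Arbitrary Policy).** *Let $\pi$ be continuous and balanced, and let $C$ be as in (5). For every policy $\sigma$ and horizon $T$, there is a prior $\mu$ such that*
$$\Delta_\theta^{\pi[\mu]}(T)\le C\,\Delta^\sigma_\theta(T)\qquad\text{for all }\theta\in\Theta.$$
*Every regular family admits a continuous balanced policy. For the families (6), Thompson sampling is one.*

Up to a constant factor, designing a pricing policy therefore reduces to choosing a prior. For instance, suppose that some policy has very small regret on a favored set of models and moderate regret elsewhere. Then $\pi$ has both properties under a single prior.

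## 8. Summary of Main Contributions

This paper makes three contributions. It shows (a) that two one-period conditions imply Bayes-optimal regret up to a constant, uniformly in the prior, horizon, and discounting; (b) that these conditions are met by a randomized myopic policy in every regular family, and by adaptive FMBP and Thompson sampling in the standard single-product families; and (c) that one such policy can match the entire regret function of any competitor through its choice of prior.

The constant produced by our proof is large, and we have not tried to optimize it. It depends on the demand family, including its dimension, so the results do not cover nonparametric families. The prior in Theorem 4 comes from an existence argument and may depend on the horizon.

## Appendix A. Exact Estimation from Weak Signals

In the appendices, $c$ and $C$ are positive constants that may change from line to line. They never depend on the prior, the horizon, or $\theta$. By (A1), there is an $\eta>0$ with $\eta\le\rho_\theta(y\mid p)\le1-\eta$ on $\Theta\times\mathcal P$.

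**Function spaces.** Rescale so that $\Theta\subset(-1,1)^d$. For a $2\pi$-periodic function $f(\theta)=\sum_{k\in\mathbb Z^d}f_ke^{ik\cdot\theta}$, put
$$\|f\|=\sum_k(1+|k|)^2|f_k|,\qquad\|f\|_H^2=c_d\sum_k(1+|k|)^{2d+6}|f_k|^2,$$
where $c_d=\sum_k(1+|k|)^{-2d-2}$. The first norm defines a commutative Banach algebra $\mathcal A$ with $\|1\|=1$. The second is a Hilbert norm, equivalent to the Sobolev norm of order $d+3$. The Cauchy–Schwarz inequality gives $\sup|f|\le\|f\|\le\|f\|_H$. Power series give
$$\|e^f-1\|\le e^{\|f\|}-1,\qquad\|\log(1+f)-f\|\le\|f\|^2\quad\text{if }\|f\|\le\tfrac12.\tag{A.1}$$

We multiply the functions $\rho_\cdot(y\mid p)$ and $\Phi_\lambda$ by a fixed smooth cutoff equal to one near $\Theta$, and regard them as real periodic functions of $\theta$. They are then bounded in $\|\cdot\|_H$, the map $\lambda\mapsto\Phi_\lambda$ is continuous in that norm, and
$$\|\rho_\cdot(y\mid p)-\rho_\cdot(y\mid p')\|_H\le C|p-p'|.\tag{A.2}$$
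Let $\iota=(\iota_1,\dots,\iota_d)$ be a real smooth periodic map equal to the identity on $\Theta$.

**Procedures.** Fix a balanced policy. A *signal stream* is a sequence of periods in each of which $(p_t,w_t,\lambda_t,z_t)$ is drawn as in (B2), at some belief determined by the past. We require that $\sum_tw_t=\infty$ almost surely under every $\theta$.

A *procedure* reads consecutive periods of the stream, may toss coins, and stops almost surely. It does not know $\theta$. Its *cost* is the total weight of the periods it reads. All statements about procedures hold for every $\theta\in\Theta$, conditionally on the history at the time the procedure starts.

**Lemma A.1.** *For every real $f\in\mathcal A$ with $\|f\|\le1$, there is a procedure that returns a number in $[-2,2]$ with mean $f(\theta)$. Its expected cost is at most a constant independent of $f$.*

The proof uses two side lemmas, which are proved in Appendix E.

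**Lemma A.2.** *There is a constant $B$ with the following property. For each $\epsilon\in(0,1)$, some procedure with cost at most a constant $C_\epsilon$ returns a vector $W\in[-B,B]^d$ and real functions $g_1,\dots,g_d\in\mathcal A$ such that*
$$\|g_j\|\le\epsilon,\qquad\mathbb E_\theta[W_j+g_j(\theta)]=\theta_j.$$

**Lemma A.3.** *Suppose that each call to an oracle returns a vector in $[-B-2,B+2]^d$ with conditional mean $\theta$. Put $\beta=\sum_j(B+2+\|\iota_j\|)$. For every real $f$ with $\|f\|\le1$, one can generate a number in $[-2,2]$ with mean $f(\theta)$, using at most $10\beta^2$ calls in expectation.*

**Proof of Lemma A.1.** By Lemma A.3, it suffices to implement the oracle at bounded expected cost. Put $\epsilon=1/(20d\beta^2)$; this is not circular, because $B$ does not depend on $\epsilon$. Define a recursive procedure $\mathsf E$ as follows.

1. Obtain $(W,g)$ from Lemma A.2.
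2. For each $j$, with probability $\epsilon$, add to $W_j$ the estimate of $g_j(\theta)/\epsilon$ given by Lemma A.3. Answer each oracle call by a new run of $\mathsf E$.
3. Return $W$.

For the analysis, let $\mathsf E_0$ return the true $\theta$ at no cost. Let $\mathsf E_{n+1}$ be the procedure above with its calls answered by $\mathsf E_n$. By induction, each $\mathsf E_n$ stops and returns a vector in $[-B-2,B+2]^d$ with mean $\theta$.

The expected number of direct calls is at most $d\epsilon\cdot10\beta^2=1/2$. Thus $\mathsf E_n$ has expected cost at most $2C_\epsilon$, and it reaches a call to $\mathsf E_0$ with probability at most $2^{-n}$. Unless that happens, $\mathsf E$ and $\mathsf E_n$ coincide. It follows that $\mathsf E$ stops almost surely. Its output has mean $\theta$ by boundedness, and its expected cost is at most $2C_\epsilon$ by Fatou's lemma. □

## Appendix B. Proofs of Propositions 1 and 2

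We use a standard fact about two equally likely models. If their sale probabilities at a price differ by $\delta$, the Hellinger affinity of one observation lies between $e^{-C\delta^2}$ and $e^{-c\delta^2}$. Uniform bounds of this kind multiply over adaptively chosen prices. If the total affinity is $\alpha$, the least probability of guessing the wrong model lies between $\alpha^2/4$ and $\alpha/2$.

**Proof of Proposition 1.** Revenue is $\frac12+\theta x-(\frac12-\theta)x^2$, which is affine in $\theta$. Let $m$ be the mean of $\mu$, and put $\phi(\theta)=\theta^2/(2-4\theta)$. The myopic price has $x=m/(1-2m)$, and $v(\mu)=\int\phi\,d\mu-\phi(m)$. Since $\phi''(\theta)=(1-2\theta)^{-3}\in[1/3,6]$,
$$\operatorname{Var}_\mu(\theta)/6\le v(\mu)\le3\operatorname{Var}_\mu(\theta).$$

Let $\mu$ be uniform on $\{-s,s\}$. As $s$ varies, $v(\mu)$ takes all small positive values. For $T=1$ and small $s$, the optimal regret is $v(\mu)$, while the policy loses at least $cf(v(\mu))$. Hence $f(v)/v$ must be bounded above near zero.

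For the other direction, consider charging the optimal price of the more likely model. The two sale probabilities then differ by at least $s^2$, and a wrong guess costs at most $Cs^2$. Therefore, for all $T$,
$$\Delta^*(\mu,T)\le Cs^2\sum_{t\ge0}e^{-cs^4t}\le Cs^{-2}.\tag{B.1}$$

Suppose that $\liminf_{v\downarrow0}f(v)/v=0$. Then $a=\max\{f(3s^2),s^3\}$ satisfies $a/s^2\to0$ along some sequence $s\to0$. Under the policy in the proposition, the posterior mean $m_t$ is a martingale with $m_0=0$. Bayes' rule gives $|m_t-m_{t-1}|\le Cs^2|x_t|$, and $\mathbb Ex_t^2\le a+4\mathbb Em_{t-1}^2$. Hence
$$a+\mathbb Em_t^2\le a\,e^{C's^4t}$$
for some constant $C'$. Let $T=\lfloor(C's^4)^{-1}\log(s^2/(2a))\rfloor$. For $t\le T$,
$$\mathbb Ev_t\ge(s^2-\mathbb Em_t^2)/6\ge s^2/12.$$
The policy therefore loses at least $Ts^2/12$. The ratio of this quantity to (B.1) tends to infinity. □

**Proof of Proposition 2.** In the family (4) we have $r_\theta'(1)=\theta_1$ and $-C\le r_\theta''\le-0.4$. Thus $c\theta_1\le p_\theta^*-1\le2.5\,\theta_1$. The family is regular, with test prices $1/2$ and $3/2$.

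Put $s=T^{-1/4}$, and let $\mu$ be uniform on $\{(0,0),(s,0.2)\}$. Thompson sampling uses only the two optimal prices, where the sale probabilities differ by at most $Cs^2$. The affinity over $T$ periods is therefore bounded below. In every period the policy picks the wrong model with probability at least $c$, and then loses at least $cs^2$. Its regret is at least $c\sqrt T$.

At $p=3/2$ the sale probabilities differ by at least $1/40$ when $T$ is large. Charging that price $C\log T$ times identifies the model with error probability at most $1/T$. Committing afterward gives regret $O(\log T)$. □

## Appendix C. Proof of Theorem 1

The first inequality in (5) holds by definition, and the second follows from (B1). We prove the third by way of an auxiliary problem.

Fix $\gamma\in(0,1/2)$ so small that the functions
$$h_{x,y,p}=\frac{2\gamma}{1-\gamma}\big(\rho_\cdot(y\mid x)-\rho_\cdot(y\mid p)\big)$$
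satisfy $\|h_{x,y,p}\|_H\le1/10$ for all $x,p\in\mathcal P$ and $y\in\mathcal Y$.

In each period of the *diluted problem*, the seller chooses a price $x$ and a query $y\in\mathcal Y$, and loses $\ell_\theta(x)$. The seller observes only a bit, which equals one with probability
$$\frac{1-\gamma}2+\gamma\rho_\theta(y\mid x).\tag{C.1}$$
Write $R_n^\sigma(\theta)$ for the expected $n$-period loss of a policy $\sigma$ in this problem.

**Lemma C.1.** *For every policy $\sigma_0$ in the original problem, there is a randomized policy $\sigma$ in the diluted problem with $R_n^\sigma(\theta)\le C\Delta_\theta^{\sigma_0}(n)$ for all $n$ and $\theta$.*

**Proof.** We use the following theorem of Huber (2016). Given $A>1$ and $\epsilon\in(0,1)$, there is a randomized algorithm that turns independent Bernoulli$(q)$ variables into one Bernoulli$(Aq)$ variable whenever $Aq\le1-\epsilon$. It does not know $q$, and it uses at most $9.5A/\epsilon$ inputs in expectation.

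Fix $x$ and $y$, and write $\rho=\rho_\theta(y\mid x)$. Multiplying (C.1) by $2/(1+\gamma)$ gives a coin with bias
$$1-\frac{2\gamma}{1+\gamma}(1-\rho)\le1-\gamma\eta.$$
Complement this coin and multiply by $(1+\gamma)/(2\gamma)$, obtaining bias $1-\rho\le1-\eta$. Complement again to obtain bias $\rho$.

Now choose $y$ uniformly, toss the corresponding coin, and repeat until the first success. The accepted $y$ has law $\rho_\theta(\cdot\mid x)$, and the expected number of trials is $|\mathcal Y|$.

One original observation at price $x$ can thus be generated from at most $C$ diluted periods in expectation, all at price $x$. We may arrange to use at least one period. Let $\sigma$ run $\sigma_0$ on these generated observations. The first $n$ steps of $\sigma_0$ take at least $n$ periods, and their total expected loss is at most $C\Delta_\theta^{\sigma_0}(n)$. □

Put $S_n(\mu)=\mathbb E\sum_{t=1}^nv_{t-1}$, computed under $\pi[\mu]$. A randomized policy is a mixture of deterministic ones, so Theorem 1 follows from Lemma C.1 and the next lemma.

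**Lemma C.2.** *There is a constant $C_*$ such that, for all $n$, all $\mu$, and all deterministic policies $\sigma$ in the diluted problem,*
$$S_n(\mu)\le C_*\int R_n^\sigma(\theta)\,\mu(d\theta).$$

**Proof.** We use induction on $n$, the case $n=0$ being trivial. If $v(\mu)=0$, then every $v_t$ is zero, because $\mu_t\ll\mu$. So assume that $v(\mu)>0$.

Run $\pi[\mu]$ for $n$ periods. Then append fictitious periods in which the law in (B2) is always taken at the fixed belief $\mu$. Their weights are i.i.d. with positive mean, so the whole sequence is a signal stream.

The construction below does not affect the prices charged. Let $\mathcal F_t$ contain everything generated through period $t$, including auxiliary coin tosses. These are made without knowledge of $\theta$, so for $t\le n$ the conditional law of $\theta$ given $\mathcal F_t$ is $\mu_t$.

*Step 1: Proposing a segment.* Let $(x_t,y_t)$ be the choice made by $\sigma$ after seeing bits $I_1,\dots,I_{t-1}$. The bits are generated as follows, using fresh randomness in each period:

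- With probability $\gamma$, set $I_t=\mathbf 1\{X_t=y_t\}$ and $\xi_t=0$.
- Otherwise, let $I_t$ be a fair bit and set $\xi_t=2I_t-1$.

With $h_t=h_{x_t,y_t,p_t}$, define
$$L_t=\prod_{s\le t}(1+\xi_sh_s),\qquad M_t=\sum_{s\le t}\xi_sh_s,\qquad Q_t=\sum_{s\le t}\|h_s\|_H^2.$$
Let $\tau$ be the first $t$ with $\|M_t\|_H^2+Q_t\ge1/100$, or $n$ if that is smaller. Then $\tau\ge1$, $\|M_\tau\|_H\le1/5$, and $Q_\tau\le1/50$. By (A.1),
$$\|L_\tau-1\|\le e^{0.22}-1<\tfrac14.\tag{C.2}$$

Given $\theta$, $\mathcal F_{t-1}$, and $p_t$, the variable $\xi_t$ has mean zero. Moreover,
$$\begin{aligned}\mathbb E_\theta\big[(1+\xi_th_t(\theta))I_t\mid\mathcal F_{t-1},p_t\big]&=\gamma\rho_\theta(y_t\mid p_t)+\frac{1-\gamma}2\big(1+h_t(\theta)\big)\\&=\frac{1-\gamma}2+\gamma\rho_\theta(y_t\mid x_t).\end{aligned}$$
Thus $L_t(\theta)$ is a positive martingale with mean one. Under the measure that it defines, each bit has the conditional law (C.1) given $\mathcal F_{t-1}$.

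Write $R=R_n^\sigma$. Let $\sigma'$ be the continuation of $\sigma$ after the bits $I_1,\dots,I_\tau$, and put $R'=R_{n-\tau}^{\sigma'}$. Splitting the loss of $\sigma$ at time $\tau$ gives
$$R(\theta)=A(\theta)+\mathbb E_\theta[L_\tau(\theta)R'(\theta)],\qquad A(\theta):=\mathbb E_\theta\Big[L_\tau(\theta)\sum_{t\le\tau}\ell_\theta(x_t)\Big].\tag{C.3}$$
Let $\bar A=\int A\,d\mu$ and $\bar R=\int R\,d\mu$.

Both $x_t$ and the event $\{t\le\tau\}$ are $\mathcal F_{t-1}$-measurable. The definition of $v$, together with (C.2), therefore gives
$$\mathbb E\sum_{t\le\tau}v_{t-1}\le\mathbb E\sum_{t\le\tau}\ell_\theta(x_t)\le2\bar A.\tag{C.4}$$
By (A.2) and (1), $\|h_t\|_H^2\le C(\ell_\theta(x_t)+\ell_\theta(p_t))$. Hence (B1) and (C.4) give $\mathbb EQ_\tau\le C\bar A$. Since $M_t$ is a martingale in a Hilbert space, $\mathbb E\|M_\tau\|_H^2\le\mathbb EQ_\tau$. Markov's inequality now yields
$$\mathbb P(\tau<n)\le200\,\mathbb EQ_\tau\le C\bar A.\tag{C.5}$$

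*Step 2: Accepting or rejecting the segment.* Starting after period $\tau$, apply Lemma A.1 to the known function $2(L_\tau-1)$. Let $U\in[-2,2]$ be the output, and let $\tau'\ge\tau$ be the time at which the procedure stops. At that time, *accept* with probability $1/2+U/4$, and otherwise *reject*. For every $\theta$,
$$\mathbb P_\theta(\text{accept}\mid\mathcal F_\tau)=L_\tau(\theta)/2.\tag{C.6}$$

The event $\{\tau<t\le\tau'\}$ belongs to $\mathcal F_{t-1}$. By (B2), Lemma A.1, and (C.5),
$$\mathbb E\sum_{\tau<t\le\tau'\wedge n}v_{t-1}\le K\,\mathbb E\sum_{\tau<t\le\tau'\wedge n}w_t\le C\,\mathbb P(\tau<n)\le C\bar A.\tag{C.7}$$

*Step 3: The remaining periods.* On $\{\tau'<n\}$, the sum $\sum_{\tau'<t\le n}v_{t-1}$ has conditional expectation $S_{n-\tau'}(\mu_{\tau'})$ given $\mathcal F_{\tau'}$. Since $n-\tau'\le n-\tau<n$, the induction hypothesis applies. We use it with the competitor $\sigma'$ after acceptance, and with $\sigma$ started afresh after rejection. Losses are nonnegative, so
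$$S_{n-\tau'}(\mu_{\tau'})\le C_*\,\mathbb E\big[\mathbf 1_{\rm accept}R'(\theta)+\mathbf 1_{\rm reject}R(\theta)\mid\mathcal F_{\tau'}\big].$$
By (C.6), (C.3), and $\mathbb E_\theta L_\tau(\theta)=1$,
$$\mathbb E_\theta[\mathbf 1_{\rm accept}R'(\theta)]=\tfrac12\big(R(\theta)-A(\theta)\big),\qquad\mathbb P_\theta(\text{reject})=\tfrac12.$$
The remaining periods therefore contribute at most $C_*(\bar R-\bar A/2)$.

Adding (C.4) and (C.7), we obtain
$$S_n(\mu)\le C_1\bar A+C_*(\bar R-\bar A/2),$$
where $C_1$ does not depend on $n$, $\mu$, $\sigma$, or $C_*$. The choice $C_*=2C_1$ completes the induction. □

## Appendix D. Proofs of Theorems 2–4

**Proof of Theorem 2.** Let $\bar\ell=\max_{\theta,p}\ell_\theta(p)$. The expected one-period loss is at most $(1+\kappa\bar\ell)v(\mu)$, which proves (B1).

For (B2), let the gauge consist of the single embedding $\Phi$ in (A3), and let $w$ be the indicator of a test. If there is no test, put $Z=0$. If $\tilde p_j$ is tested, let $Z$ be $J$ times the unit vector with index $(j,X)$. Then $\mathbb E_\theta[Z\mid w]=w\Phi(\theta)$ and $|Z|^2=J^2w$. Also,
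$$\min\{\kappa,1/\bar\ell\}\,v(\mu)\le\mathbb Ew\le\kappa v(\mu).$$
This proves (B2). Together with (5), it also proves the assertion about the number of tests. □

**Proof of Theorem 3.** Write $\nu=(u-l)^{-2}$.

*Adaptive FMBP.* Some feasible price $p'$ lies within $\kappa\sqrt{v(\mu)}$ of $\varphi(\mu)$. By (1),
$$\ell_\theta(p')\le\frac{2c_1}{c_0}\ell_\theta(\varphi(\mu))+2c_1\kappa^2v(\mu).$$
The chosen price $p$ has posterior expected loss no larger than that of $p'$, so (B1) holds.

For (B2), put $\hat\rho=F(\hat a)$, take the label $\lambda=p$, and set
$$w=\nu(p-\hat p)^2,\qquad Z=\nu(p-\hat p)(X-\hat\rho),\qquad\Phi_p(\theta)=\frac{\rho_\theta(p)-\hat\rho}{p-\hat p}.$$
The quotient extends smoothly to $p=\hat p$. Its derivative in $\theta$ is $-F'(\hat a-\theta(p-\hat p))$, which is negative for all real $\theta$. Thus $\{\Phi_p\}$ is a gauge. Finally, $\mathbb E_\theta Z=w\Phi_p(\theta)$, $Z^2\le\nu w$, and $w\ge\nu\kappa^2v(\mu)$.

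*Thompson sampling.* Let $V$ be the variance of $p_\theta^*$ under $\mu$. By (1), we have $c_0V\le v(\mu)\le c_1V$, and the expected one-period loss is at most $2c_1V$. This proves (B1).

For (B2), draw two independent Thompson prices $p',p''$ and a fair sign $S$. Charge $p'$ if $S=1$ and $p''$ otherwise. This leaves the law of the price unchanged. Take $\lambda=(p',p'')\in[l,u]^2$, and set
$$w=\nu(p'-p'')^2,\qquad Z=\big(2wX\mathbf 1\{S=1\},\ 2\nu S(p'-p'')X\big).$$
Then $\mathbb Ew=2\nu V$ and $|Z|^2\le4(1+\nu)w$. Also $\mathbb E_\theta[Z\mid\lambda]=w\Phi_\lambda(\theta)$, where
$$\Phi_\lambda(\theta)=\Big(\rho_\theta(p'),\ \frac{\rho_\theta(p')-\rho_\theta(p'')}{p'-p''}\Big),$$
extended smoothly to $p'=p''$.

To see that this is an embedding, use the coordinates $(a-bp',\,b)$. The first component depends only on the first coordinate and has a positive derivative. The second component has derivative $-F'(a-bp'')<0$ in the second coordinate. So $\Phi_\lambda$ is injective with a nonsingular derivative. □

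**Proof of Theorem 4.** We use the minimax inequality of Fan (1972). Let $\mathcal M$ be a nonempty compact convex subset of a Hausdorff topological vector space. Let $G:\mathcal M\times\mathcal M\to\mathbb R$ be quasi-concave in its first argument and lower semicontinuous in its second. If $G(\mu,\mu)\le0$ for all $\mu$, then some $\mu$ satisfies $G(\mu',\mu)\le0$ for all $\mu'$.

Take $\mathcal M$ to be the set of beliefs, with the weak topology, and put
$$G(\mu',\mu)=\int\big[\Delta_\theta^{\pi[\mu]}(T)-C\Delta_\theta^\sigma(T)\big]\,\mu'(d\theta).$$
This is affine in $\mu'$. By (A1), the posterior is a continuous function of the prior and the price, for each outcome. Since $\pi$ is continuous, induction on $T$ shows that $\Delta_\theta^{\pi[\mu]}(T)$ is jointly continuous in $(\theta,\mu)$. Hence $G$ is continuous in $\mu$. Theorem 1 gives $G(\mu,\mu)\le0$. Apply Fan's inequality, and let $\mu'$ range over point masses.

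By (A2), $p_\theta^*$ is continuous in $\theta$, so Thompson sampling is continuous. For a general regular family, modify RMBP by replacing $\varphi(\mu)$ with $\int p_\theta^*\,\mu(d\theta)$. By (1), this price has expected loss at most $(c_1/c_0)v(\mu)$, so the proof of Theorem 2 still applies. The modified policy is continuous because $v$ is. □

## Appendix E. Proofs of Side Lemmas

**Proof of Lemma A.2.** It suffices to treat one coordinate $j$, since the coordinates can be handled in succession.

*Step 1: A Fourier representation.* The map $(\theta,\lambda)\mapsto(\Phi_\lambda(\theta),\lambda)$ is injective, with an injective derivative, on the compact set $\Theta\times\Lambda$. It therefore embeds a neighborhood of that set. Hence there is a compactly supported $C^\infty$ function $\psi$ with $\psi(\Phi_\lambda(\theta),\lambda)=\theta_j$ on $\Theta\times\Lambda$. Fourier inversion in the first argument gives
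$$\theta_j=\int_{\mathbb R^D}a_\lambda(k)e^{ik\cdot\Phi_\lambda(\theta)}\,dk\qquad(\theta\in\Theta),$$
where $a_\lambda$ decays faster than every power, uniformly in $\lambda$. Put $B=1+\sup_\lambda\int|a_\lambda|$. This constant does not depend on $\epsilon$.

The Sobolev bound gives $\|e^{ik\cdot\Phi_\lambda}\|\le C(1+|k|)^{d+3}$. We can therefore choose $k_0$ so that the part of the integral over $|k|>k_0$ is a function $q_\lambda\in\mathcal A$ with $\|q_\lambda\|\le\epsilon/3$. Sample from the rest of the integral in proportion to $|a_\lambda|$. This produces a random pair $(\omega,k)$, with $|\omega|\le B$ and $|k|\le k_0$, such that
$$\mathbb E\big[\omega e^{ik\cdot\Phi_\lambda(\theta)}\big]+q_\lambda(\theta)=\theta_j\qquad\text{for each fixed }\theta\in\Theta.\tag{E.1}$$

Below, constants $C'$ may depend on $k_0$, but not on the small number $\delta>0$ to be chosen. Partition $\Lambda$ into finitely many Borel cells. Choose them so that each has a center $\lambda$ for which every coordinate of $\Phi_{\lambda'}-\Phi_\lambda$ has norm at most $\delta$ throughout the cell.

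*Step 2: A single job.* A *job* for the cell with center $\lambda$ begins by drawing $(\omega,k)$. It then uses the subsequent periods whose labels fall in that cell. In such a period, let $\alpha_t$ be the largest number in $[0,\delta]$ for which $\sum_{s\le t}\alpha_sw_s\le1$, where the sum is over the job's periods. The job finishes when the sum equals one. The periods that it uses have total weight at most $1/\delta+1$.

Conditionally on the past and on $(w_t,\lambda_t)$, define $\chi_t=1+i\alpha_tw_t\,k\cdot\Phi_{\lambda_t}+\varrho_t\in\mathcal A$, where
$$\varrho_t=\mathbb E\sum_y\Big(e^{i\alpha_tk\cdot z_t(y)}-1-i\alpha_tk\cdot z_t(y)\Big)\rho_\cdot(y\mid p_t).$$
This expectation is over $(p_t,z_t)$, whose conditional law does not involve $\theta$. By (B2), for $\theta\in\Theta$, the number $\chi_t(\theta)$ is the conditional mean of $e^{i\alpha_tk\cdot Z_t}$ under $\theta$.

Condition (B2) and $\rho\ge\eta$ also give $\mathbb E\sum_y|z_t(y)|^2\le Kw_t/\eta$. Hence $\|\varrho_t\|\le C'\alpha_t^2w_t$. For small $\delta$, (A.1) and the choice of cells yield
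$$\big\|\log\chi_t-i\alpha_tw_t\,k\cdot\Phi_\lambda\big\|\le C'\delta\,\alpha_tw_t.\tag{E.2}$$

With sums again over the job's periods, put
$$\zeta_t=\exp\Big(i\sum_{s\le t}\alpha_sk\cdot Z_s\Big),\qquad G_t=\zeta_t\exp\Big(ik\cdot\Phi_\lambda-\sum_{s\le t}\log\chi_s\Big).$$
Here $\zeta_t$ is an observed number of modulus one, and $G_t(\theta)$ is a martingale under $\theta$. By (E.2), $\|G_t\|\le C'$ at all times, and $\|G_t-\zeta_t\|\le e^{C'\delta}-1$ when the job finishes. Fix $\delta$ so that the last bound is at most $\epsilon/(3B)$.

Call $V=\omega G_t+q_\lambda$ the current *value* of the job. By (E.1), $V(\theta)-\theta_j$ has conditional mean zero when the job is created, and it is a bounded martingale afterward. A finished job satisfies $\|V-\omega\zeta\|\le2\epsilon/3$.

*Step 3: Combining jobs.* Keep one job open in every cell, replacing it when it finishes. Stop when $N$ jobs have finished. If there are $N_0$ cells, the cost is at most $(N+N_0)(1/\delta+1)$. The procedure therefore stops, because $\sum_tw_t=\infty$.

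The process
$$\theta_j+\frac1N\sum_{\text{jobs created}}\big(V(\theta)-\theta_j\big)$$
is a bounded martingale under $\theta$, starting at $\theta_j$. Its terminal value is $W_j+g_j(\theta)$, where
$$W_j=\frac1N\sum_{\text{finished}}\omega\zeta,\qquad g_j=\frac1N\sum_{\text{finished}}(V-\omega\zeta)+\frac1N\sum_{\text{open}}(V-\iota_j).$$
We have $|W_j|\le B$ and $\|g_j\|\le2\epsilon/3+C'N_0/N$. Choose $N$ so that this is at most $\epsilon$. Taking real parts, which does not increase the norm, completes the proof. □

**Proof of Lemma A.3.** We allow complex $f$ and take the real part at the end. The algorithm works in rounds.

In a round, select $k\in\mathbb Z^d$ with probability $|f_k|$ and put $\omega=f_k/|f_k|$. With the remaining probability, return zero. If $k$ is selected, make $N=\lceil4\beta^2(1+|k|)^2\rceil$ oracle calls, obtaining $W^1,\dots,W^N$ with average $\bar W$. Form
$$G=e^{ik\cdot\iota}\prod_{n=1}^N\Big(1+\frac{ik\cdot(W^n-\iota)}N\Big)\in\mathcal A.$$
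At the true $\theta$, each factor in the product has conditional mean one. So $G(\theta)$ has mean $e^{ik\cdot\theta}$.

Since $\|k\cdot(W^n-\iota)\|\le\beta|k|$, (A.1) shows that the sum of the logarithms of the factors is within $\beta^2|k|^2/N\le1/4$ of $ik\cdot(\bar W-\iota)$ in norm. Consequently,
$$G=e^{ik\cdot\bar W}(1+g),\qquad\|g\|\le e^{1/4}-1<\tfrac12.$$

Now toss a fair coin. On heads, return $2\omega e^{ik\cdot\bar W}$. On tails, begin a new round with the function $2\omega e^{ik\cdot\bar W}g$, whose norm is at most one.

Consider the current function evaluated at $\theta$, replaced by the output once the algorithm stops. From round to round this is a martingale bounded by two. Each round is the last with probability at least $1/2$, so the output has mean $f(\theta)$. A round uses at most $5\beta^2\sum_k(1+|k|)^2|f_k|\le5\beta^2$ calls in expectation, so the expected total is at most $10\beta^2$. □
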